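\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\br}{\langle}
\newcommand{\kt}{\rangle}
\newcommand{\ind}{{\bf 1}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cA}{{\cal A}}
\begin{document}

\title{Joint Distribution of the Minimum Eigenvalues across the Balanced Bipartitions of a Random Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distribution of the minimum eigenvalue of the reduced density matrix of a random pure state is known exactly for one bipartition into two parts of dimension $N$. A multipartite system can have many such balanced bipartitions, of order $N^2/\sqrt{\ln N}$ for an even number of qubits. We prove, for uniformly distributed real and complex states, that their minimum eigenvalues become independent as $N\to\infty$. The joint distribution function is the product of the exact laws of the single bipartitions up to an error $O(N^{-1/2}\ln^5N)$, uniformly in the thresholds, the local dimensions and the number $K$ of bipartitions. The smallest of the $K$ minima has asymptotic mean $1/(KN^3)$ for complex states and $c_K/N^3$ for real states, where $c_K$ is explicit and behaves as $2/K^2$ for large $K$.
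\end{abstract}

\maketitle

\section{Introduction}

Random pure states are a standard reference for the entanglement of chaotic and many-body systems. When a system is divided in two, its entanglement is described by the eigenvalues of the reduced density matrix. The smallest of them is the weight that is lost if the Schmidt rank is lowered by one. A system with many parts can be divided in many ways, and each division has its own minimum eigenvalue. Here we determine how these minima are distributed together.

Consider $n$ parts of dimensions $d_1,\ldots,d_n\ge2$, with Hilbert space $\cH=\cH^{(d_1)}\otimes\cdots\otimes\cH^{(d_n)}$ of total dimension $N^2$. We use two terms throughout.

\medskip
$\bullet$ {\bf Random state:} a vector $\psi$ distributed uniformly on the unit sphere of $\cH$, which is real ($\beta=1$) or complex ($\beta=2$).

\medskip
$\bullet$ {\bf Balanced cut:} a bipartition $S|S^c$ of the parts with $\prod_{i\in S}d_i=N$. The sets $S$ and $S^c$ define the same cut. We write $\lambda_S$ for the minimum eigenvalue of the reduced density matrix of $S$.

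\medskip
For one balanced cut, Majumdar, Bohigas and Lakshminarayan \cite{MBL} found $Q_N(x)=\Prob[\lambda_S\ge x]$ for every $N$. On $0<x<1/N$ their result is
\begin{align}
Q_N(x)&=(1-Nx)^{N^2-1}, &&\beta=2,\label{one2}\\
-Q_N'(x)&\propto x^{-N/2}(1-Nx)^{(N^2+N-4)/2}\,{}_2F_1\Big(\frac{N+2}2,\frac{N-1}2;\frac{N^2+N-2}2;N-\frac1x\Big), &&\beta=1.\label{one1}
\end{align}
It gives $\br\lambda_S\kt=1/N^3$ for complex states, as conjectured by \v{Z}nidari\v{c} \cite{Znd}, and $\br\lambda_S\kt\sim0.6886\ldots/N^3$ for real states. Equivalent laws were obtained by Edelman for a scaled condition number \cite{Ed92}. Later work treated unequal dimensions \cite{CLZ,AV}, other values of $\beta$ \cite{CLZ,Kumar}, non-Gaussian entries \cite{TV} and finite size corrections \cite{FT}; see \cite{FRS} for a recent review. These results all concern a single cut.

For several cuts, the available results are of a different kind. The statistics of the purity over balanced cuts were studied in \cite{Facchi,Trotta}. An algorithm for the joint spectral distribution of nonoverlapping subsystems was given in \cite{CDKW}. The work closest to our setting is that of Dartois, Lionni and Nechita \cite{DLN} and of Dartois, Male and Nechita \cite{DMN}. They obtain the limiting joint moments, in the sense of free probability, of the matrices attached to overlapping cuts. Such moments do not resolve individual eigenvalues, and we know of no earlier result on the joint law of the minima across overlapping cuts.

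The coefficient matrices of different cuts are rearrangements of the same $N^2$ numbers. If two cuts differ by an exchange of two qubits, half of the entries do not even move. Moreover, an even number $n$ of qubits has $\frac12\binom n{n/2}\sim N^2/\sqrt{2\pi n}$ balanced cuts, almost as many as there are coefficients. The minima nevertheless decouple. Let ${\cal C}$ be any family of $K\ge1$ distinct balanced cuts, and put
\begin{equation}
Q_{\cal C}({\bf x})=\Prob[\lambda_S\ge x_S\ \text{for all }S\in{\cal C}],\qquad
\lambda_*=\min_{S\in{\cal C}}\lambda_S,\qquad
\epsilon_N=\frac{\ln^5N}{\sqrt N}.
\end{equation}
We prove the following.

\medskip
$\bullet$ {\bf Joint distribution ($\beta=1,2$):} For every $A>0$ there is a constant $C_A$, depending only on $A$, such that for all $x_S\ge0$
\begin{equation}
\Big|Q_{\cal C}({\bf x})-\prod_{S\in{\cal C}}Q_N(x_S)\Big|\le C_A\big(\epsilon_N\,e^{-\Lambda/20}+N^{-A}\big),
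\qquad \Lambda=\sum_{S\in{\cal C}}[1-Q_N(x_S)].
\label{main}
\end{equation}

$\bullet$ {\bf Complex case ($\beta=2$):} Eq.~(\ref{one2}) survives with $x$ replaced by the sum of the thresholds,
\begin{equation}
Q_{\cal C}({\bf x})=\Big(1-N\sum_{S\in{\cal C}}x_S\Big)_+^{N^2-1}+O(\epsilon_N),
\label{main2}
\end{equation}
where $t_+=\max(t,0)$. As $N\to\infty$, for fixed $z\ge0$ and $k\ge1$,
\begin{equation}
\Prob[KN^3\lambda_*\ge z]\to e^{-z},\qquad \br\lambda_*^k\kt\sim\frac{k!}{(KN^3)^k}.
\label{min2}
\end{equation}

$\bullet$ {\bf Real case ($\beta=1$):} As $N\to\infty$, for fixed $z\ge0$ and $k\ge1$,
\begin{equation}
\Prob\big[K\sqrt{N^3\lambda_*}\ge z\big]-e^{-z-z^2/2K}\to0,\qquad
\br\lambda_*^k\kt\sim\frac{2k}{(K^2N^3)^k}\int_0^\infty z^{2k-1}e^{-z-z^2/2K}\,dz .
\label{min1}
\end{equation}
In particular $\br\lambda_*\kt\sim c_K/N^3$, where
\begin{equation}
c_K=\frac2K\Big[1-\sqrt{\frac{\pi K}2}\;e^{K/2}\,{\rm erfc}\big(\sqrt{K/2}\big)\Big].
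\label{cK}
\end{equation}
Here $c_1=0.6886\ldots$ is the constant of \cite{MBL}, while $c_K\sim2/K^2$ for large $K$.

\medskip
All these statements are uniform in the local dimensions and in ${\cal C}$. They therefore cover a fixed number of large parts, as well as all the balanced cuts of a growing number of qubits. Unlike the one-cut law, which they take as an input, they are not exact at finite $N$.

The proof rests on the near orthogonality of the Schmidt vectors of different cuts. That small overlaps lead to independent small singular values is an idea of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}, who applied it to shifts of one matrix by means of Dyson Brownian motion. We use instead an integration by parts in the spirit of Stein's method, repeated over dyadic scales. This allows $K$ to be large and the thresholds to be arbitrarily small.

Section II sets up the Gaussian model and lists the known facts that we need. Section III shows how to move the minimum of one cut while hardly disturbing the others. Section IV derives the joint distribution and the moments, and Section V concludes. Two appendices contain the proofs of the estimates used in Section III.

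\section{A random pure state of a multipartite system}

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. We may assume that $N$ exceeds a constant depending on $A$, since otherwise Eq.~(\ref{main}) holds after enlarging $C_A$. Note that $K\le2^n\le N^2$.

Write $\psi=g/|g|$, where $g\in\cH$ has independent standard real or complex Gaussian coefficients, of mean square one. A balanced cut $S$ arranges them into an $N\times N$ Gaussian matrix $X_S$. The Schmidt decomposition is
\begin{equation}
g=\sum_{i=1}^N\sigma_i^S\,\nu_i^S,\qquad 0<\sigma_1^S<\cdots<\sigma_N^S,
\end{equation}
where the $\sigma_i^S$ are the singular values of $X_S$ and the $\nu_i^S\in\cH$ are orthonormal product vectors across the cut. Thus $\lambda_S=(\sigma_1^S)^2/|g|^2$. The two Schmidt bases are Haar distributed, and independent of each other and of the singular values. The latter have density proportional to
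\begin{equation}
\prod_i\sigma_i^{\beta-1}e^{-\beta\sigma_i^2/2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)^\beta .
\label{jpdf}
\end{equation}
We set
\begin{equation}
p(r)=\Prob[\sigma_1^S\le r],\qquad U_S=p(\sigma_1^S),
\end{equation}
so that each $U_S$ is uniform on $(0,1)$. We need four facts about a single cut.

\medskip
\noindent{\bf (i) The smallest singular value.} By Edelman's results \cite{Ed88}, $p(r)=1-e^{-Nr^2}$ for $\beta=2$. For $\beta=1$ one has $p(r)\le\sqrt N\,r$, and $p(t/\sqrt N)\to1-e^{-t-t^2/2}$ as $N\to\infty$. In both cases, shifting all the $\sigma_i^2$ by $r^2$ in Eq.~(\ref{jpdf}) gives $1-p(r)\le e^{-\beta Nr^2/2}$.

\medskip
\noindent{\bf (ii) Log-concavity.} The density (\ref{jpdf}) is log-concave on the ordered cone, because $\sigma_j^2-\sigma_i^2$ is a product of two positive linear forms. By Pr\'ekopa's theorem \cite{Prekopa}, $p$ and $1-p$ are log-concave. Hence $p'/p$ is nonincreasing and $p'/(1-p)$ is nondecreasing. Using the first property when $\sigma_1^T\ge\sigma_1^S$ and the second otherwise, we get
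\begin{equation}
\frac{p'(\sigma_1^T)}{p'(\sigma_1^S)}\le\frac{\max(U_S,U_T)}{U_S(1-U_S)} .
\label{ratio}
\end{equation}

\noindent{\bf (iii) Removing the smallest Schmidt term.} Write $g=r\,\xi\otimes\zeta+Y$, where $r\,\xi\otimes\zeta=\sigma_1^S\nu_1^S$ and $\xi,\zeta$ are independent uniform unit vectors. Then $Y\in\xi^\perp\otimes\zeta^\perp$ is a square matrix of size $N-1$. Comparing Eq.~(\ref{jpdf}) for the sizes $N$ and $N-1$ shows that the joint law is
\begin{equation}
\kappa\,r^{\beta-1}e^{-\beta r^2/2}\,\frac{D_r(Y)}{\br D_0\kt_\gamma}\,dr\,d\xi\,d\zeta\,\gamma(dY).
\label{palm}
\end{equation}
Here $\gamma$ is the standard Gaussian measure on $\xi^\perp\otimes\zeta^\perp$. The weight is $D_r(Y)=\det(YY^\dagger-r^2)^\beta$ if $YY^\dagger>r^2$, and zero otherwise. Since $D_r$ decreases with $r$, the functions $p'(r)/r^{\beta-1}$ and $p(r)/r^\beta$ are nonincreasing. By (i), $\kappa=\lim_{r\to0}p'(r)/r^{\beta-1}\le2N$.

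\medskip
\noindent{\bf (iv) The other singular values.} For a standard Gaussian $m\times m$ matrix and $j\le m/2$,
\begin{equation}
\Prob\big[cj/\sqrt m\le\sigma_j\le Cj/\sqrt m\big]\ge1-Ce^{-cj^2}.
\label{szarek}
\end{equation}
This is Szarek's theorem \cite{Szarek}. The complex case also follows from the real one. Indeed, by \cite[Theorem 4.3]{FR}, the complex $\sigma_j$ has the law of the $2j$-th smallest among the singular values of two independent real matrices of sizes $m$ and $m+1$. That number lies between their $j$-th singular values.

\section{Moving the minimum eigenvalue of one cut}

Fix a cut $S$ and write $y_i=(\sigma_i^S)^2$. We claim that the conditional laws of $(y_1,\ldots,y_N)$ given $y_1=s$ can be realized on one probability space, for all $s>0$ at once, in such a way that
\begin{equation}
s'-s\le y_i(s')-y_i(s)\le2(s'-s)\qquad\text{for all }i\text{ and all }s<s'.
\label{coupling}
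\end{equation}

$\bullet$ {\bf Complex case:} By Eq.~(\ref{jpdf}), the differences $y_i-y_1$ are independent of $y_1$. We keep them fixed, and the lower bound is an equality. This is the shift used in \cite{MBL} to obtain Eq.~(\ref{one2}).

\medskip
$\bullet$ {\bf Real case:} The factors $y_i^{-1/2}$ spoil the shift. The claim is proved in Appendix A by comparison with two explicit changes of variables.

\medskip
Choose the Schmidt bases of $S$ independently of this process and define the path $g(r)=\sum_i\sqrt{y_i(r^2)}\,\nu_i^S$. If $r$ is drawn independently with density $p'(r)$, then $g(r)$ is our Gaussian vector. By Eq.~(\ref{coupling}) the path is Lipschitz, with $0\le d\sigma_i^S/dr\le2\sigma_1^S/\sigma_i^S$.

Let $T$ be another cut. Almost surely, for almost every $r$, its smallest singular value is simple and positive. First order perturbation theory then gives $d\sigma_1^T/dr={\rm Re}\,\br\nu_1^T|g'(r)\kt$, and hence
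\begin{equation}
\Big|\frac{d\sigma_1^T}{dr}\Big|\le\Delta_{ST}:=2\sum_{i=1}^N\frac{\sigma_1^S}{\sigma_i^S}\,\big|\br\nu_i^S|\nu_1^T\kt\big| .
\label{Delta}
\end{equation}
The Cauchy--Schwarz inequality gives $\Delta_{ST}\le2\sqrt N$ always. In Appendix B we prove that, for any two distinct balanced cuts,
\begin{equation}
\Prob[\Delta_{ST}>\delta]\le Ce^{-c\ln^2N},\qquad\text{where }\delta=C\,N^{-1/2}\ln^2N .
\label{overlap}
\end{equation}

\noindent{\bf Integration by parts:} Let $\phi$ be $C^1$ on $[0,1]$ with $\phi(0)=\phi(1)=0$. Let the $h_T:[0,1]\to[0,1]$ be $C^1$ and nondecreasing, and put $G=\prod_{T\ne S}h_T(U_T)$. Integrating along the path,
\[
\br\phi'(U_S)\,G\kt=\Big\br\int_0^\infty G(g(r))\,\frac{d}{dr}\phi(p(r))\,dr\Big\kt
=-\Big\br\int_0^\infty\phi(p(r))\,\frac d{dr}G(g(r))\,dr\Big\kt .
\]
We have $|dU_T/dr|\le p'(\sigma_1^T)\Delta_{ST}$. Multiplying and dividing by the density $p'(r)$ and using Eq.~(\ref{ratio}), we obtain
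\begin{equation}
|\br\phi'(U_S)\,G\kt|\le\sum_{T\ne S}\Big\br\Delta_{ST}\,\frac{|\phi(U_S)|}{U_S(1-U_S)}\,\max(U_S,U_T)\,h_T'(U_T)\prod_{R\ne S,T}h_R(U_R)\Big\kt .
\label{ibp}
\end{equation}

\section{The joint distribution}

We first prove a two-sided bound for the Gaussian model. Fix $B>0$, and let $a_S,p_S\in[0,1]$ satisfy $m_S:=a_Sp_S\le3/4$. We claim that, for $N$ larger than a constant depending on $B$,
\begin{equation}
\prod_S(1-e^{\omega}m_S)-N^{-B}\le\Big\br\prod_S\big(1-a_S\ind[U_S\le p_S]\big)\Big\kt\le\prod_S(1-e^{-\omega}m_S)+N^{-B},
\qquad\omega=C_B\,\epsilon_N .
\label{sandwich}
\end{equation}
The idea is to spread each function $a_S\ind[u\le p_S]$ over $[0,1]$ at fixed integral, starting with the narrowest ones. The effect on the other cuts is absorbed by a slight dilation of all the functions. In the end they are constant, and the average factorizes.

\medskip
\noindent{\bf Smoothing:} Put $\eta=N^{-B-3}$ and $L=\ln(1/\eta)$. We discard the cuts with $p_S<\eta$, which changes each member of Eq.~(\ref{sandwich}) by at most $2K\eta$. Fix a nonincreasing $C^1$ function $\chi$ on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ beyond $1+1/N$, with $|\chi'|\le2N$. For $a\in[0,1]$, call $k(u)=a\chi(u/w)$ a {\em profile} of width $w$ and mass $\int_0^1k$. Every profile satisfies $u|k'(u)|\le4N$.

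The function $a_S\ind[u\le p_S]$ lies between two profiles whose widths are at least $\eta/2$ and whose masses are within a factor $1+1/N$ of $m_S$. It is therefore enough to bound $\br\prod_S(1-k_S(U_S))\kt$ for profiles $k_S$.

\medskip
\noindent{\bf One step:} Suppose that the profiles have masses at most $4/5$ and widths $w_S$, and let $w=\min_Sw_S$. We define linear operators $\cA_S$ as follows.

\medskip
$\bullet$ If $w<1/16$ (doubling step), let $\cA_Sk(u)=\frac12k(u/2)$ when $w_S\le2w$, and $\cA_Sk=k$ otherwise.

$\bullet$ If $w\ge1/16$ (last step), let $\cA_Sk$ be the constant $\int_0^1k$ for every $S$.

\medskip
\noindent For $0\le\theta\le1$ and $|\tau|\le1/10$, put $k_S^\tau(u)=k_S(e^\tau u)$ and
\begin{equation}
h_S=1-(1-\theta)\,k_S^\tau-\theta\,\cA_Sk_S^\tau,\qquad\Phi(\theta,\tau)=\Big\br\prod_Sh_S(U_S)\Big\kt .
\end{equation}
The $h_S$ are nondecreasing, take values in $[0,1]$, and satisfy $uh_S'\le4N$. They are constant on $[0,we^{-1/10}]$. Also $\partial_\tau h_S\ge uh_S'$, with equality in a doubling step. Writing $H_T=\prod_{R\ne T}h_R(U_R)$, we thus have
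\begin{equation}
\partial_\tau\Phi\ge\sum_T\br U_T\,h_T'(U_T)\,H_T\kt .
\label{dtau}
\end{equation}
Next, $\partial_\theta h_S=\phi_S'$, where $\phi_S(u)=\int_0^u(k_S^\tau-\cA_Sk_S^\tau)$. We check that $\phi_S(1)=0$ and that, for $\theta>0$,
\begin{equation}
\frac{|\phi_S(u)|}{u(1-u)}\le\frac C\theta\,h_S(u)\,[1-h_S(u)],\qquad\qquad
u\le18u'\ \text{ whenever }\ \phi_S(u)\,h_T'(u')\ne0 .
\label{check}
\end{equation}

In a doubling step, $\phi_S=0$ unless $w_S\le2w$. In that case $\phi_S(u)=\int_{u/2}^uk_S^\tau$, which vanishes for $u\ge5w$. Since $5w<1/2$, this gives $\phi_S(1)=0$, and it also gives the second assertion. Moreover $0\le\phi_S(u)\le u\,\cA_Sk_S^\tau(u)$, so that $\phi_S/[u(1-u)]\le2\cA_Sk_S^\tau\le1$. Since $1-h_S\ge\theta\cA_Sk_S^\tau$ and $h_S\ge\theta/2$, this quotient is at most $(2/\theta)\min(h_S,1-h_S)$. The first assertion follows.

In the last step, $\phi_S(1)=0$ by definition, and $h_T'(u')\neq0$ forces $u'\ge1/18$. The mass $m$ of $k_S^\tau$ is at most $\frac45e^{1/10}<9/10$. The width of $k_S^\tau$ is at least $1/18$, so $k_S^\tau\le18m$. Hence $|\phi_S(u)|\le18m\min(u,1-u)\le36m\,u(1-u)$. On the other hand, $\min(h_S,1-h_S)\ge\theta\min(m,1-m)\ge\theta m/10$. This completes the proof of Eq.~(\ref{check}).

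We now apply Eq.~(\ref{ibp}) to each term of $\partial_\theta\Phi$. The factor $h_S$ in Eq.~(\ref{check}) completes the product $H_T$, and we find
\begin{equation}
|\partial_\theta\Phi|\le\frac C\theta\sum_T\Big\br U_T\,h_T'(U_T)\,H_T\sum_{S\ne T}\Delta_{ST}\,[1-h_S(U_S)]\Big\kt .
\end{equation}
Let $W_T=\sum_{S\ne T}[1-h_S(U_S)]$, so that $H_T\le e^{-W_T}$. There are three contributions to the sum over $T$ and $S$.

\medskip
$\bullet$ Where $W_T>3L$, we have $H_TW_T\le3L\eta^3$. This contributes at most $24KN^{3/2}L\eta^3\le\eta$.

$\bullet$ The terms with $\Delta_{ST}>\delta$ contribute at most $CK^2N^{3/2}e^{-c\ln^2N}\le\eta$, by Eq.~(\ref{overlap}).

$\bullet$ The remaining terms contribute at most $3\delta L\,\partial_\tau\Phi$, by Eq.~(\ref{dtau}).

\medskip
\noindent Thus, for an absolute constant $C_0$,
\begin{equation}
|\partial_\theta\Phi|\le\frac{C_0}\theta\,\big(\delta L\,\partial_\tau\Phi+\eta\big).
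\end{equation}
Along the curves $\tau=\pm C_0\delta L\ln(\theta/\eta)$, $\eta\le\theta\le1$, this gives $\pm\,d\Phi/d\theta\ge-C_0\eta/\theta$. The curves end at $\pm\tau_1$, where $\tau_1=C_0\delta L^2\le1/10$. Since $|\Phi(\eta,0)-\Phi(0,0)|\le K\eta$, we arrive at
\begin{equation}
\Phi(1,-\tau_1)-(K+C_0L)\eta\ \le\ \Phi(0,0)\ \le\ \Phi(1,\tau_1)+(K+C_0L)\eta .
\label{step}
\end{equation}

\noindent{\bf Iteration:} After a doubling step, $\Phi(1,\pm\tau_1)$ is again an average built from profiles, and the minimal width has grown by a factor at least $2e^{-\tau_1}\ge3/2$. We iterate Eq.~(\ref{step}), with the plus sign for the upper bound and the minus sign for the lower bound. At most $3L$ steps are needed, including the last one.

Each step changes each mass by a factor between $e^{-\tau_1}$ and $e^{\tau_1}$, and $3L\tau_1\le C_B\epsilon_N$. In particular the masses stay below $4/5$, as required. The additive errors total $O(L(K+L)\eta)=o(N^{-B})$. After the last step all the functions are constants equal to their masses. This proves Eq.~(\ref{sandwich}).

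\medskip
\noindent{\bf Arbitrary thresholds:} For $p_S\in[0,1]$, let $J({\bf p})=\Prob[U_S>p_S\text{ for all }S]$ and $\Lambda_0=\sum_Sp_S$. We show that
\begin{equation}
\Big|J({\bf p})-\prod_S(1-p_S)\Big|\le C_A\big(\epsilon_Ne^{-\Lambda_0/15}+N^{-A}\big).
\label{gauss}
\end{equation}
Suppose first that $\Lambda_0\le15A\ln N$. For each of the $b\le4\Lambda_0/3$ cuts with $p_S>3/4$, write
\[
\ind[U_S>p_S]=\tfrac43\big(1-\tfrac34\ind[U_S\le p_S]\big)-\tfrac13
\]
and expand the product. Eq.~(\ref{sandwich}), with $B=16A$, applies to each of the $2^b$ resulting averages. Each one equals $[1+O(\epsilon_N\Lambda_0)]\prod_S(1-m_S)+O(N^{-16A})$, with constants depending on $A$.

The main terms recombine to $\prod_S(1-p_S)$. The absolute values of the coefficients sum to $(5/3)^b\le e^{\Lambda_0}\le N^{15A}$, so the additive errors total $O(N^{-A})$. The relative errors total at most
\[
C_A\epsilon_N\Lambda_0\prod_{p_S\le3/4}(1-p_S)\prod_{p_S>3/4}\big(\tfrac53-p_S\big)\le C_A\epsilon_N\Lambda_0\,e^{-\Lambda_0/12},
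\]
because each factor in the second product is at most $11/12$. This gives Eq.~(\ref{gauss}). If $\Lambda_0>15A\ln N$, lower the $p_S$ until equality holds. Both $J$ and the product can only increase, and by the case just treated both are then $O(N^{-A})$.

\medskip
\noindent{\bf Normalizing the state:} The variable $|g|^2$ is a sum of $N^2$ independent terms. By the standard $\chi^2$ tail bound, $|\ln(|g|/N)|\le N^{-1/2}$ outside an event of probability $\vartheta\le Ce^{-cN}$. Put $p_S^\pm=p\big(e^{\pm1/\sqrt N}N\sqrt{x_S}\big)$. Then
\begin{equation}
J({\bf p}^+)-\vartheta\le Q_{\cal C}({\bf x})\le J({\bf p}^-)+\vartheta,\qquad
p_S^--\vartheta\le1-Q_N(x_S)\le p_S^++\vartheta .
\label{trace}
\end{equation}
Since $p(r)/r^\beta$ is nonincreasing, $p_S^+-p_S^-\le CN^{-1/2}p_S^-$. With $\Lambda^-=\sum_Sp_S^-$, telescoping gives
\[
0\le\prod_S(1-p_S^-)-\prod_S(1-p_S^+)\le CN^{-1/2}\Lambda^-e^{1-\Lambda^-}.
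\]
By Eq.~(\ref{trace}), $\prod_SQ_N(x_S)$ lies between these two products up to $K\vartheta$, and $\Lambda\le\frac43\Lambda^-+1$. Applying Eq.~(\ref{gauss}) to ${\bf p}^\pm$ now proves Eq.~(\ref{main}).

For $\beta=2$, put $t=N\sum_Sx_S$ and $d=N^2-1$. By Eq.~(\ref{one2}), $\prod_SQ_N(x_S)$ lies between $(1-t)_+^d$ and $e^{-dt}$. These differ by at most $1/d$, which proves Eq.~(\ref{main2}).

\medskip
\noindent{\bf Moments of $\lambda_*$:} Put $z_*=K(N^3\lambda_*)^{\beta/2}$. The event $z_*\ge z$ corresponds to the common threshold $x=t^2/N^3$ with $t^\beta=z/K$. By (i) and (iii), $p(t/\sqrt N)/t^\beta$ is nonincreasing in $t$ and at most $1$. As $N\to\infty$ it converges to a function that tends to $1$ at $t=0$. Consequently
\begin{equation}
p(t/\sqrt N)\ge c\min(t^\beta,1),\qquad\qquad p(t/\sqrt N)\sim t^\beta\ \text{ when }t\to0\text{ and }N\to\infty .
\label{small}
\end{equation}
To prove uniform convergence, it suffices to consider sequences along which $K$ is constant or tends to infinity. We use Eq.~(\ref{trace}), together with (i) in the first case and Eq.~(\ref{small}) in the second. In both cases $Q_N(x)^K$ is asymptotic to $e^{-z}$ for $\beta=2$ and to $e^{-z-z^2/2K}$ for $\beta=1$. Eq.~(\ref{main}) gives the limit laws in Eqs.~(\ref{min2}) and (\ref{min1}).

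For the moments we need a tail bound. Eqs.~(\ref{trace}) and (\ref{small}) give $\Lambda\ge c\min(z,K)-1$, so Eq.~(\ref{main}) yields
\[
\Prob[z_*\ge z]\le C_A\big(e^{-c\min(z,K)}+N^{-A}\big).
\]
For $z>K$, a single cut and (i) also give the bound $e^{-cz/K}+\vartheta$. Since $\max(K,z/K)\ge\sqrt z$, we have $\Prob[z_*\ge z]\le C_A(e^{-c\sqrt z}+N^{-A})$ for all $z$. Now $z_*\le N^4$ and $A$ is arbitrary, so every moment of $z_*$ is bounded uniformly. The moments therefore converge to those of the limit laws, as claimed.

Finally, for real states and $k=1$,
\[
c_K=\int_0^\infty2t\,e^{-K(t+t^2/2)}\,dt=\frac2K-2e^{K/2}\int_1^\infty e^{-Ku^2/2}\,du ,
\]
which is Eq.~(\ref{cK}).

\section{Conclusion}

We have shown that the exact one-cut laws of \cite{MBL} determine, up to $O(N^{-1/2}\ln^5N)$, the joint distribution function of the minimum eigenvalues across all balanced cuts of a random real or complex state.

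The freedom to choose the cut separates the two symmetry classes sharply. For one cut, the real and complex means differ asymptotically by the factor $0.6886\ldots$. Choosing the best of $K$ cuts divides the mean by $K$ in the complex case, but by a factor of order $K^2$ in the real case. For all the balanced cuts of an even number $n$ of qubits, Eqs.~(\ref{min2}) and (\ref{cK}) give
\[
\br\lambda_*\kt\sim\frac{\sqrt{2\pi n}}{N^5}\quad(\beta=2),\qquad\qquad
\br\lambda_*\kt\sim\frac{4\pi n}{N^7}\quad(\beta=1).
\]
In the language of extreme value statistics, $\lambda_*$ is a minimum taken at two levels. Within a cut the eigenvalues are strongly correlated. Between cuts the minima behave as independent variables, so for large $K$ the limit is a Weibull law of index $\beta/2$.

We do not expect the exponent $1/2$ in $\epsilon_N$ to be optimal. The joint law for unbalanced cuts, whose minima typically lie at a soft edge, is not covered by our argument and remains open.

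\appendix

\section{Coupling of the conditional laws for the real case}

We prove Eq.~(\ref{coupling}) for $\beta=1$. Given $y_1=s$, the remaining variables have density
\begin{equation}
f_s(y)\propto\prod_{i\ge2}(y_i-s)_+\,y_i^{-1/2}e^{-y_i/2}\prod_{2\le i<j}(y_j-y_i)_+ .
\end{equation}
Generate $y_2(s),y_3(s),\ldots$ successively as quantiles of their conditional distributions, using the same independent uniform variables for every $s$. This construction commutes with applying an increasing function to all the coordinates.

We use the standard comparison principle of Holley, in the form due to Karlin and Rinott \cite{KR}. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. If two densities satisfy
\begin{equation}
f(x)\,\tilde f(y)\le f(x\wedge y)\,\tilde f(x\vee y)\qquad\text{for all }x,y,
\label{holley}
\end{equation}
then so do their marginals on any set of coordinates. Given ordered values of the earlier coordinates, the two conditional densities of the next one are then ordered by likelihood ratio. By induction, the quantile construction yields a sample of $f$ that is coordinatewise below the sample of $\tilde f$.

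The kernel $(y-x)_+$ is totally positive of order two, so Eq.~(\ref{holley}) holds with $f=\tilde f=f_{s'}$. It follows that a density $f_{s'}R$ produces a larger sample than $f_{s'}$ if $R$ is nondecreasing in each coordinate on the support, and a smaller one if $R$ is nonincreasing.

Let $\varepsilon=s'-s>0$, and let $F$ be a smooth increasing bijection from $(s',\infty)$ to $(s,\infty)$. The vector with coordinates $F^{-1}(y_i(s))$ has density $f_{s'}R$, where
\begin{equation}
R\propto\prod_{i\ge2}F'(y_i)\,\frac{F(y_i)-s}{y_i-s'}\Big(\frac{y_i}{F(y_i)}\Big)^{1/2}e^{[y_i-F(y_i)]/2}\prod_{2\le i<j}\frac{F(y_j)-F(y_i)}{y_j-y_i} .
\end{equation}
For $F(y)=y-\varepsilon$ we get $R\propto\prod_i(1-\varepsilon/y_i)^{-1/2}$, which is decreasing. Hence $y_i(s)+\varepsilon\le y_i(s')$.

For $F(y)=y-2\varepsilon+\varepsilon s'/y$ we have
\[
\frac{F(y)-s}{y-s'}=1-\frac\varepsilon y,\qquad\frac{F(y)}y=\Big(1-\frac\varepsilon y\Big)^2+\frac{\varepsilon s}{y^2},
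\]
and therefore
\begin{equation}
R\propto\prod_{i\ge2}\Big(1-\frac{\varepsilon s'}{y_i^2}\Big)\Big(1+\frac{\varepsilon s}{(y_i-\varepsilon)^2}\Big)^{-1/2}e^{-\varepsilon s'/2y_i}\prod_{2\le i<j}\Big(1-\frac{\varepsilon s'}{y_iy_j}\Big).
\end{equation}
Every factor is positive and increasing. Hence $y_i(s)\ge F(y_i(s'))\ge y_i(s')-2\varepsilon$, which completes the proof.

\section{Overlaps between the Schmidt vectors of two cuts}

We prove Eq.~(\ref{overlap}). The main point is that, outside an event of probability $Ce^{-c\sqrt N}$,
\begin{equation}
\sum_{i\le j}\big|\br\nu_i^S|\nu_1^T\kt\big|\le\frac{Cj}{\sqrt N}\qquad\text{for all }j\le N .
\label{partial}
\end{equation}
Assume this for the moment. The weights $\sigma_1^S/\sigma_i^S$ decrease with $i$, so summation by parts gives $\Delta_{ST}\le CN^{-1/2}\sum_i\sigma_1^S/\sigma_i^S$. Let $j_0=\lceil\ln N\rceil$. By Eq.~(\ref{szarek}), outside probability $Ce^{-c\ln^2N}$ we have $\sigma_1^S\le Cj_0/\sqrt N$ and $\sigma_i^S\ge ci/\sqrt N$ for all $i\ge j_0$. (For $i>N/2$ use $\sigma_i^S\ge\sigma^S_{\lfloor N/2\rfloor}$.) The sum is then at most $C\ln^2N$, and Eq.~(\ref{overlap}) follows.

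To prove Eq.~(\ref{partial}), we project the singular vector equation so as to almost annihilate most of the columns. This device comes from the delocalization arguments of Rudelson and Vershynin \cite{RV}.

\medskip
\noindent{\bf Block structure:} Let $\cH_1,\cH_2,\cH_3,\cH_4$ be the spaces of the parts in $S\cap T$, $S\setminus T$, $T\setminus S$ and $(S\cup T)^c$. Both cuts are balanced, so $\cH_2$ and $\cH_3$ have a common dimension $q$, while $\cH_1$ and $\cH_4$ have dimension $N/q$. Replacing $S$ by $S^c$ if necessary, we may assume $q\le\sqrt N$. Since the cuts are distinct, $q\ge2$.

Decompose $g=r\,\xi\otimes\zeta+Y$ as in (iii), now for the cut $T$. Thus $\nu_1^T=\xi\otimes\zeta$ with $\xi\in\cH_1\otimes\cH_3$ and $\zeta\in\cH_4\otimes\cH_2$. Regard $\xi$ and $\zeta$ as $(N/q)\times q$ matrices, with operator norm $\|\cdot\|$. They are normalized Gaussian matrices. The norm of a standard Gaussian $m\times q$ matrix is at most $\sqrt m+C\sqrt q+t$ outside probability $2e^{-ct^2}$ \cite[Chapter 6]{AS}. Taking $t=N^{1/4}$, both norms are at most $q^{-1/2}+CN^{-1/4}$ outside probability $Ce^{-c\sqrt N}$. We may therefore assume that
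\begin{equation}
\|\xi\|^2,\ \|\zeta\|^2\le\min(2/3,\,C/q).
\label{norms}
\end{equation}

Choose subspaces $E\subset\cH_1$ and $E'\subset\cH_4$ of dimension $q$ with $\xi\in E\otimes\cH_3$ and $\zeta\in E'\otimes\cH_2$. Take orthonormal bases, depending only on $\xi$ and $\zeta$, in which the first $q^2$ rows of $X_S$ correspond to $E\otimes\cH_2$ and the first $q^2$ columns to $E'\otimes\cH_3$. Write
\[
X_S=\begin{pmatrix}*&*\\ \Gamma&Z\end{pmatrix}=\sum_i\sigma_i^S\,u_iv_i^\dagger ,
\]
and let $\hat v$ denote the first $q^2$ coordinates of a vector $v$. Across the cut $S$, the matrix of $\nu_1^T$ is supported in the upper left block. Up to reordering it is the Kronecker product of $\xi$ and the transpose of $\zeta$, so its norm is at most $C/q$. Hence
\begin{equation}
\big|\br\nu_i^S|\nu_1^T\kt\big|\le\frac Cq\,\big(|\hat u_i|^2+|\hat v_i|^2\big).
\label{hats}
\end{equation}

\noindent{\bf An estimate under the Gaussian measure:} Fix $r$, and fix $\xi,\zeta$ satisfying Eq.~(\ref{norms}). Let $Y$ have the law $\gamma$ for now. Its covariance is the projection $\Pi=(1-\xi\xi^\dagger)\otimes(1-\zeta\zeta^\dagger)$, where $\xi$ and $\zeta$ are again viewed as vectors. This projection preserves each of the four blocks, so the blocks are independent. It is the identity on the lower right block, so $Z$ is a standard Gaussian matrix of size $N-q^2$. On the lower left block it acts as $1-\zeta\zeta^\dagger$.

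Let $e\in E^\perp\otimes\cH_2$ and $f\in E'\otimes\cH_3$ be unit vectors. Contracting $e\otimes f$ with $\zeta$ amounts to multiplying three matrices, with $\bar\zeta$ in the middle up to transposition. The result has Euclidean norm at most $\|\zeta\|$. Therefore
\[
|\Pi(e\otimes f)|^2\ge1-\|\zeta\|^2\ge1/3 .
\]
It follows that, for each fixed unit vector $f$, the centered Gaussian vector $\Gamma f$ has covariance between $1/3$ and $1$.

Put $\ell_0=\lceil C_1q\sqrt N\rceil$, with $C_1$ a large absolute constant. Then $\ell_0\ge C_1q^2$ and $\ell_0\ge\sqrt N$. For $\ell_0\le\ell\le N/4$, let $P_\ell$ be the projection onto the left singular vectors of $Z$ with the $\ell$ smallest singular values. It is independent of $\Gamma$. In this range $q^2\le N/4$, so Eq.~(\ref{szarek}) applies to $Z$.

For a fixed unit $f$, the $\chi^2$ tail bounds give $\sqrt\ell/4\le|P_\ell\Gamma f|\le2\sqrt\ell$ outside probability $2e^{-c\ell}$. Apply this on a $1/50$-net of the unit sphere with at most $101^{2q^2}$ points, which is possible when $C_1$ is large. We obtain $\|P_\ell\Gamma\|\le3\sqrt\ell$, and then the lower bound $(1/4-3/50)\sqrt\ell$ on the whole sphere. Thus, outside $\gamma$-probability $Ce^{-c\sqrt N}$,
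\begin{equation}
|P_\ell\Gamma f|\ge\frac{\sqrt\ell}6\,|f|\ \ \text{for all }f,\qquad\|P_\ell Z\|\le\frac{C\ell}{\sqrt N},\qquad\text{for all }\ell_0\le\ell\le N/4 .
\label{event}
\end{equation}

\noindent{\bf Return to the true law:} Under $\gamma$, the determinant of $YY^\dagger$ is a product of independent gamma variables of shapes $\beta j/2$, $1\le j<N$. The ratio $\br D_0^2\kt_\gamma/\br D_0\kt_\gamma^2$ therefore equals
\[
\prod_{j<N}\frac{j+2}j\quad(\beta=1),\qquad\qquad\prod_{j<N}\frac{(j+2)(j+3)}{j(j+1)}\quad(\beta=2),
\]
and is at most $N^4$ in both cases. Now use Eq.~(\ref{palm}), the bounds $D_r\le D_0$ and $\kappa\le2N$, and the Cauchy--Schwarz inequality. The probability that Eq.~(\ref{norms}) holds and Eq.~(\ref{event}) fails is at most $4N^3(Ce^{-c\sqrt N})^{1/2}$. So Eq.~(\ref{event}) holds for the true law outside probability $Ce^{-c\sqrt N}$, with new constants. By Eq.~(\ref{szarek}) we may also assume that $\sigma_\ell^S\le C\ell/\sqrt N$ in the same range of $\ell$.

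Let $v$ be a unit vector in the span of $v_1,\ldots,v_\ell$. Applying $P_\ell$ to the lower rows of $X_Sv$ gives
\[
\frac{\sqrt\ell}6\,|\hat v|\le|P_\ell\Gamma\hat v|\le\sigma_\ell^S+\|P_\ell Z\|\le\frac{C\ell}{\sqrt N},
\]
so that $|\hat v|^2\le C\ell/N$. For $\ell>N/4$ this bound is trivial.

On the span of $v_1,\ldots,v_j$, the map $v\mapsto\hat v$ thus has squared norm at most $C\max(j,\ell_0)/N$. Its rank is at most $\min(j,q^2)$. Since $q^2\le\ell_0$,
\[
\sum_{i\le j}|\hat v_i|^2\le\frac CN\min(j,q^2)\max(j,\ell_0)\le\frac{Cj\ell_0}N\le\frac{Cjq}{\sqrt N}.
\]
The same argument applied to the transpose of $X_S$ bounds $\sum_{i\le j}|\hat u_i|^2$. Inserting both bounds in Eq.~(\ref{hats}) proves Eq.~(\ref{partial}).

\end{document}
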